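# Item Mixture in Pairwise Ranking: Implicit Bias and Exact Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Item Mixture (IMix) trains a recommender on random convex combinations of two positive-negative item pairs of one user. It helps in experiments, but the model to which it converges has not been identified. We identify it for the BPR loss, $\mathrm{Beta}(\alpha,\alpha)$ weights and scores that are linear in the parameter. On conflict-free data, gradient descent reaches the same maximum-margin direction as it does without mixing. One conflict in a user's data, even a comparison of an item with itself, changes the limit to distance-weighted discrimination with exponent $\alpha$. A conditional analogue holds for LightGCN. We then determine the worst-case dimension-free error of both linear limits, up to constants, under a margin condition with exponent $\kappa$. Given a conflict, IMix is minimax optimal exactly when $\alpha=\kappa$, with no regularization or early stopping. Standard training is polynomially suboptimal for every $\kappa$, and for $\kappa<1$ its error can tend to one while that of IMix tends to zero.

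## 1 Introduction

Recommenders such as LightGCN [1] are usually trained with the BPR loss [2] on triplets made of a user, a preferred item and a less preferred item. Deng et al. [3] proposed to mix two triplets of the same user, and observed that the resulting models keep improving after standard training has started to overfit. Does IMix only delay overfitting, or does it lead to a different model that generalizes better? We show that both can happen, and we say when.

**Theory of Mixing.** Mixup [4] is often analyzed by a second-order expansion that yields a quadratic regularizer [5, 6], and [3] treats IMix in this way. The coefficients of that expansion are the first two moments of $(1-\lambda)/\lambda$, where $\lambda$ is the mixing weight. Both are infinite for the $\mathrm{Beta}(1/2,1/2)$ law used in the experiments of [3]. Exact analyses of ordinary Mixup exist for Gaussian data [7, 8]. They rely on soft labels between classes, which IMix does not have.

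**Implicit Bias of Gradient Descent.** Losses with exponential tails, such as BPR, lead to maximum-margin solutions [9, 10, 11]. Polynomial tails lead elsewhere [12]. Wang et al. [13] identified that limit and showed that, with importance weights, it beats the maximum margin in a mixture model under label shift. Its objective is that of generalized distance-weighted discrimination (DWD) [14, 15]. The margin of this limit can be polynomially small in the sample size [12], and the known risk bounds for polynomial tails grow with the training time [16]. We know of no tight distribution-free error rate for the limit itself.

**Contributions and paper structure.**

1) In Section 3 we find the limit direction of IMix for linear scores. Conflicts switch it from the maximum margin to DWD, although the loss is still BPR. We also treat smooth homogeneous models, including LightGCN.

2) In Section 4 we prove a dimension-free error bound for these limits, in inductive and transductive learning.

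3) We prove a matching inductive lower bound for every mixing parameter and margin exponent. This determines when IMix beats standard training and when it is optimal among all algorithms.

Section 5 discusses limitations, and the appendices contain the proofs.

## 2 Preliminary

### 2.1 Problem Formulation

The training set has $n$ triplets $(u_k,i_k,i'_k)$, each recording that user $u_k$ prefers $i_k$ to $i'_k$. A model with parameter $\theta$ has scores $f_\theta(u,i)$ and margins
$$M_k(\theta)=f_\theta(u_k,i_k)-f_\theta(u_k,i'_k).$$
The BPR loss is $\ell(x)=\log(1+e^{-x})$. All norms are Euclidean.

The model is *linear* if $M_k(\theta)=\theta\cdot z_k$ for fixed features $z_k$. One example is a user embedding learned against fixed item representations, with $z_k=e_{i_k}-e_{i'_k}$. Another is a bilinear score $\tilde x_u^T\Theta\tilde x_i$ on features propagated through the graph.

### 2.2 Item Mixture

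IMix draws a triplet $k$, a partner $j$ uniformly among all $n_u$ triplets of the same user, and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. It mixes the two positive items and the two negative items with weight $\lambda$. Scores are linear in the final item embedding, so the objective is
$$F(\theta)=\sum_{k,j}p_{kj}\Psi(M_k,M_j),\qquad \Psi(x,y)=\mathbb E\,\ell(\lambda x+(1-\lambda)y). \tag{1}$$
Here $p_{kj}=1/(nn_u)$ if both triplets belong to user $u$, and $p_{kj}=0$ otherwise. Standard training is (1) with $p_{kj}=\mathbf 1\{k=j\}/n$.

## 3 Implicit Bias of Item Mixture

We first compute the tail of $\Psi$, and then use it to find the limit of training.

**Assumptions.** For linear models we assume $\|z_k\|\le1$. Gradient descent is $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$, with any $\theta_0$ and $0<\eta\le4$.

### 3.1 Tail of the Mixed Loss

Let $\psi=-\partial\Psi/\partial x$, and define the positive continuous function
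$$g(y)=\frac1{B(\alpha,\alpha)}\int_0^\infty s^{\alpha-1}\ell(y+s)\,ds .$$

**Lemma 1 (Two tails).** *For all $x,y$ we have $0<\psi(x,y)\le\Psi(x,y)\le e^{-\min(x,y)}$. As $x\to\infty$, uniformly for bounded $y$,*
$$\Psi(x,y)=g(y)x^{-\alpha}(1+O(1/x)),\qquad \psi(x,y)=\alpha g(y)x^{-\alpha-1}(1+O(1/x)).$$

**Remark 1.** Mixing two well-ranked triplets gives an exponentially small loss. If the partner's margin stays bounded, the event $\lambda\lesssim1/x$ gives a loss of constant order. This event has probability of order $x^{-\alpha}$.

### 3.2 Limit Direction for Linear & GCN-based Models

For a linear model, let $\mathcal K=\{w:w\cdot z_k\ge0\text{ for all }k\}$. Call triplet $k$ *tied* if $w\cdot z_k=0$ for all $w\in\mathcal K$, and *free* otherwise. Write $T$ and $R$ for the sets of tied and free triplets. This is the decomposition of Ji and Telgarsky [10].

A *conflict* is a nonempty set of triplets whose features have a vanishing combination with positive coefficients. By Farkas' lemma, a triplet is tied exactly when it belongs to a conflict. Examples are a preference cycle, a pair recorded in both orders, and a *null* triplet $(u,i,i)$.

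Let $V=\mathrm{span}\{z_k:k\in T\}$, and let $F_T$ be the part of (1) with $k,j\in T$. It has a unique minimizer $v^*$ on $V$ (Appendix B). For $k\in R$, put
$$c_k=2\sum_{j\in T}p_{kj}\,g(v^*\cdot z_j).$$

**Theorem 1 (Dichotomy).** *Consider a linear model with $R\ne\emptyset$. Then $\theta_t/\|\theta_t\|$ converges to a unit vector $\hat w$.*

*(a) If every $c_k$ is zero, then $\|\theta_t\|=\Theta(\log t)$, and $\hat w$ is the unique maximizer of $\min_{k\in R}w\cdot z_k$ over unit vectors in $\mathcal K$.*

*(b) Otherwise $\|\theta_t\|=\Theta(t^{1/(2+\alpha)})$, and $\hat w$ is the unique minimizer, over unit vectors in $\mathcal K$, of*
$$D(w)=\sum_{k\in R:\,c_k>0}c_k\,(w\cdot z_k)^{-\alpha}.$$

**Remark 2.** Standard training always falls under (a), which recovers [9, 10]. IMix falls under (b) exactly when some user has both a tied and a free triplet. For a single user the $c_k$ are equal, so $D$ is the DWD objective with exponent $\alpha$.

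**Role of conflicts.** A null triplet contributes only a constant to the standard loss, yet it changes the limit of IMix. Suppose one user has $n_1$ triplets with feature $(1,0)$ and $n_2$ with feature $(0,1)$. Both methods converge to the direction $(1,1)$, whatever the counts. After one null triplet is added, IMix converges to the direction $(n_1^{1/(2+\alpha)},n_2^{1/(2+\alpha)})$.

The same objective governs nonlinear parametrizations. The next result covers LightGCN with all embeddings trained, since its margins are quadratic forms in the embedding table.

**Theorem 2 (Homogeneous models).** *Let the $M_k$ be continuously differentiable and positively homogeneous of degree $H>0$. Let $T$ be the set of null triplets and $R\neq\emptyset$ the rest, and suppose every user has a null triplet. Put $c_k=2g(0)\sum_{j\in T}p_{kj}$ and $D=\sum_{k\in R}c_kM_k^{-\alpha}$.*

*If the IMix gradient flow $\dot\theta=-\nabla F(\theta)$ drives every margin in $R$ to $+\infty$, then $D(\theta/\|\theta\|)$ has a finite limit. Moreover, every limit point of $\theta/\|\theta\|$ is a critical point of $D$ on the unit sphere.*

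## 4 Generalization of the Limit Models

We now compare the two limits for one user and a linear model. When users have separate parameters, (1) splits into such problems.

**Assumptions.** A *decisive* triplet has a random feature $Z$ with $\|Z\|\le1$, in any dimension. For $\kappa>0$, its law belongs to $\mathcal P(\kappa,A)$ if some unit vector $w^*$ satisfies
$$w^*\cdot Z>0\ \text{ a.s.},\qquad \mathbb E\,(w^*\cdot Z)^{-\kappa}\le A. \tag{2}$$
Thus preferences may be arbitrarily weak, provided weak ones are rare. If the positive margin $w^*\cdot Z$ has a bounded density, (2) holds with a finite $A$ for every $\kappa<1$. The ranking error is $\mathrm{err}(w)=\Pr(w\cdot Z\le0)$.

The training set has $m$ decisive triplets and one fixed conflict whose features are orthogonal to $w^*$. The conflict may be a null triplet, or two equally liked items recorded in both orders. The tied triplets are then exactly those of the conflict. Projecting $Z$ onto $V^\perp$ preserves (2), both limits and their errors, so we may take $V=\{0\}$.

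By Theorem 1, IMix and standard training converge in direction to
$$\hat w_\alpha=\arg\min_w\sum_{k=1}^m(w\cdot Z_k)^{-\alpha}\qquad\text{and}\qquad \hat w_\infty=\arg\max_w\min_kw\cdot Z_k,$$
respectively. Here $w$ ranges over unit vectors with positive margins on the sample. We treat standard training as the case $\alpha=\infty$, and read formulas at $\alpha=\infty$ as limits.

### 4.1 Error Bound for Inductive & Transductive Learning

**Lemma 2 (Leave-one-out bound).** *Let $\alpha\in(0,\infty]$. Let $z_1,\dots,z_{m+1}$ have norm at most one, and suppose $\mu_k=w^*\cdot z_k>0$ for a unit vector $w^*$. Let $E$ be the set of $k$ such that $\hat w_\alpha$, computed without $z_k$, has nonpositive margin on $z_k$. Then*
$$\sum_{k\in E}\mu_k\le\Big(\sum_{k=1}^{m+1}\mu_k^{-\alpha}\Big)^{1/(2+\alpha)}.$$

In inductive learning, the decisive triplets are i.i.d. In transductive learning, they form a uniformly random $m$-subset of a larger pool. In that case (2) refers to the uniform law on the pool, and the error is measured on the unused triplets. Define
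$$r(\alpha,\kappa)=\frac1{1+\kappa}\Big[\kappa-\frac{\max(\alpha,\kappa)}{2+\alpha}\Big]_+,\qquad\text{so that}\qquad r(\infty,\kappa)=\frac{[\kappa-1]_+}{\kappa+1}.$$

**Theorem 3 (Generalization bound).** *In both settings, for every $\alpha\in(0,\infty]$,*
$$\mathbb E\,\mathrm{err}(\hat w_\alpha)\le A\,m^{-r(\alpha,\kappa)}.$$

**Remark 3.** By Fatou's lemma, the bound also holds for $\mathbb E\limsup_t\mathrm{err}(\theta_t)$. Under a hard margin $w^*\cdot Z\ge\gamma$, Lemma 2 gives expected error at most $(m\gamma^2)^{-(1+\alpha)/(2+\alpha)}$. This recovers the classical $1/(m\gamma^2)$ at $\alpha=\infty$, and it tends to zero for every $\alpha>0$.

### 4.2 Matching Lower Bounds

**Theorem 4 (Exact rates).** *Fix $\kappa>0$ and $A\ge3\cdot5^\kappa$, and consider inductive learning.*

*(a) For every $\alpha\in(0,\infty]$, we have $\ \sup_{\mathcal P(\kappa,A)}\mathbb E\,\mathrm{err}(\hat w_\alpha)=\Theta(m^{-r(\alpha,\kappa)})$.*

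*(b) Every algorithm that outputs a comparison rule $h$ with $h(-z)=-h(z)$ satisfies*
$$\sup_{\mathcal P(\kappa,A)}\mathbb E\Pr(h(Z)\le0)\ge\tfrac14m^{-\kappa/(2+\kappa)}.$$

*(c) If $\kappa<1$, there are laws $P_m\in\mathcal P(\kappa,A)$ under which $\mathbb E\,\mathrm{err}(\hat w_\infty)\to1$. Under the same laws, $\mathbb E\,\mathrm{err}(\hat w_\alpha)\to0$ whenever $\alpha/(2+\alpha)<\kappa$.*

**Role of the mixing parameter.** The exponent $r(\cdot,\kappa)$ has its unique maximum $\kappa/(2+\kappa)$ at $\alpha=\kappa$. By (b), this is the minimax exponent. Soft-margin and perceptron methods can also attain it [17], but IMix attains it while fitting every decisive triplet and training without end.

IMix has a better exponent than standard training exactly when
$$\frac{\alpha}{2+\alpha}<\kappa<2+\alpha,$$
and a worse one when $\kappa>2+\alpha$. Table 1 includes the value $\alpha=1/2$ used in [3].

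Table 1: Exponent $r$ of the worst-case error $m^{-r}$.

| Method | $\kappa=1/2$ | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|---|
| Standard BPR | 0 | 0 | 1/3 | 3/5 |
| IMix, $\alpha=1/2$ | 1/5 | 3/10 | 2/5 | 12/25 |
| IMix, $\alpha=\kappa$ (minimax) | 1/5 | 1/3 | 1/2 | 2/3 |

## 5 Conclusion and Future Work

For linear scores and conflict-free data, IMix ends in the same direction as standard training. With a conflict, it optimizes a power mean of all free margins instead of the smallest one. The Beta parameter is the exponent of that mean, and it should match the margin exponent of the data.

Our rates are worst-case rates for linear models with noiseless decisive triplets, and the hard instances have dimension growing with $m$. Theorem 2 assumes that training fits the data, and it gives no error bound. We ran no experiments, and we do not claim that this mechanism explains the finite-time gains in [3]. Finite-time guarantees, label noise and rates for jointly trained embeddings remain open.

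## A Proof of Lemma 1

The first claim follows from $0<-\ell'(x)\le\ell(x)\le e^{-x}$.

Put $\Delta=x-y$, so that $\Psi=\mathbb E\,\ell(y+\lambda\Delta)$ and $\psi=-\mathbb E[\lambda\ell'(y+\lambda\Delta)]$. The event $\lambda>1/2$ contributes $O(e^{-\Delta/2})$ to each. For $\lambda\le1/2$, the density of $\lambda$ is $\lambda^{\alpha-1}(1+O(\lambda))/B(\alpha,\alpha)$. Substituting $s=\lambda\Delta$ and using the exponential decay of $\ell$ and $\ell'$ gives
$$\Psi=\Delta^{-\alpha}\big(g(y)+O(1/\Delta)\big),\qquad \psi=\Delta^{-\alpha-1}\Big(\frac{-1}{B(\alpha,\alpha)}\int_0^\infty s^\alpha\ell'(y+s)\,ds+O(1/\Delta)\Big).$$
Integration by parts shows that the leading coefficient of $\psi$ is $\alpha g(y)$. For bounded $y$, the value $g(y)$ is bounded away from zero and $\Delta=x(1+O(1/x))$. ∎

## B Proof of Theorem 1

We separate the tied triplets (Step 1), estimate the remaining loss (Step 2), and deduce the direction (Step 3) and the norm (Step 4). Step 3 uses the comparison argument of [10, 12].

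**Step 1: Tied and free margins.** Let $\mathcal K^\circ$ be the set of $w\in\mathcal K$ with positive margin on every free triplet. It is nonempty, since we may add one witness for each free triplet. Also $\mathcal K\subseteq V^\perp$.

Both optimization problems in the theorem are convex on the intersection of $\mathcal K$ with the unit ball, and they attain their optima there. By homogeneity, every optimizer has norm one. Strict convexity of the ball then gives uniqueness. In each case, let $\hat w$ denote the optimizer.

Every nonzero $v\in V$ has $v\cdot z_k<0$ for some $k\in T$. Otherwise $v+Cw\in\mathcal K$ for $w\in\mathcal K^\circ$ and large $C$, which forces $v\perp V$. The diagonal terms $p_{kk}\ell(v\cdot z_k)$ therefore make $F_T$ coercive and strictly convex on $V$. So $v^*$ exists and is unique.

Put $\Phi=F-F_T(v^*)$. It is the sum of $F_T-F_T(v^*)\ge0$ and the positive terms of (1) that involve a free triplet. The function $F$ is convex and $\frac14$-smooth. With $\Delta_t=\theta_{t+1}-\theta_t$, the standard descent inequalities give $\sum_t\|\Delta_t\|^2<\infty$ and, for every $\bar\theta$,
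$$2\eta t\,(\Phi(\theta_t)-\Phi(\bar\theta))+\|\theta_t-\bar\theta\|^2\le\|\theta_0-\bar\theta\|^2. \tag{3}$$

By Lemma 1, $\Phi(v^*+\rho w)\to0$ as $\rho\to\infty$ for $w\in\mathcal K^\circ$. So (3) gives $\Phi(\theta_t)\to0$. Hence the projection of $\theta_t$ onto $V$ tends to $v^*$, and every free margin tends to $+\infty$.

Write $x_t=\theta_t-v^*$ and $\rho_t=\|x_t\|$. Then $\rho_t\to\infty$, and the projection of $x_t$ onto $V^\perp$ eventually lies in $\mathcal K$.

**Step 2: Comparison with a ray.** We claim that for every $\varepsilon>0$ there is a unit vector $w_\varepsilon$ with $\|w_\varepsilon-\hat w\|\le\varepsilon$ and
$$\Phi(v^*+(1+\varepsilon)\rho_tw_\varepsilon)\le\Phi(\theta_t)\qquad\text{for all large }t. \tag{4}$$

In case (a), no term of (1) mixes a tied triplet with a free one. Let $\gamma=\min_{k\in R}\hat w\cdot z_k>0$. By Step 1, some free margin of $\theta_t$ is at most $\gamma\rho_t+O(1)$. Its diagonal term and Lemma 1 give
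$$\Phi(\theta_t)=\Omega(e^{-\gamma\rho_t}),\qquad\Phi(v^*+\rho\hat w)=O(e^{-\gamma\rho}). \tag{5}$$
So (4) holds with $w_\varepsilon=\hat w$.

In case (b), Lemma 1 and Step 1 give $\Phi(\theta_t)\ge(1-o(1))\sum_{k\in R}c_k(\theta_t\cdot z_k)^{-\alpha}$. Every limit point of $\theta_t/\rho_t$ is a unit vector in $\mathcal K$. Along a ray $v^*+\rho w$ with $w\in\mathcal K^\circ$, the value of $F_T$ is minimal and the terms with two free triplets decay exponentially. Therefore
$$\liminf_t\rho_t^\alpha\Phi(\theta_t)\ge D(\hat w),\qquad\lim_{\rho\to\infty}\rho^\alpha\Phi(v^*+\rho w)=D(w)\quad(w\in\mathcal K^\circ). \tag{6}$$
The set $\mathcal K^\circ$ is dense in $\mathcal K$, and $D$ is continuous at $\hat w$. Choose a unit vector $w_\varepsilon\in\mathcal K^\circ$ within $\varepsilon$ of $\hat w$ such that $D(w_\varepsilon)<(1+\varepsilon)^\alpha D(\hat w)$. Then (6) implies (4).

**Step 3: Direction.** Convexity and (4) give $\Delta_t\cdot((1+\varepsilon)\rho_tw_\varepsilon-x_t)\ge0$ for large $t$. Hence
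$$(1+\varepsilon)\,\Delta_t\cdot w_\varepsilon\ge\frac{\Delta_t\cdot x_t}{\rho_t}\ge\rho_{t+1}-\rho_t-\frac{\|\Delta_t\|^2}{2\rho_t}.$$
Summing yields $(1+\varepsilon)\,x_t\cdot w_\varepsilon\ge\rho_t-O(1)$. Thus $\liminf_t\hat w\cdot x_t/\rho_t\ge(1+\varepsilon)^{-1}-\varepsilon$. Letting $\varepsilon\to0$ shows that $\theta_t/\|\theta_t\|\to\hat w$.

**Step 4: Norm.** In case (b), fix $w\in\mathcal K^\circ$ and apply (3) to $\bar\theta=v^*+\rho w$ with $\rho=t^{1/(2+\alpha)}$. This gives $\Phi(\theta_t)=O(\rho^{-\alpha})$ and $\|\theta_t\|=O(\rho)$. The first part of (6) then gives $\rho_t=\Omega(\rho)$.

In case (a), take $\bar\theta=v^*+\gamma^{-1}(\log t)\hat w$. Then (3) gives $\Phi(\theta_t)=O(\log^2t/t)$ and $\|\theta_t\|=O(\log t)$, and (5) gives $\rho_t=\Omega(\log t)$. ∎

## C Proof of Theorem 2

We split the motion into radial and tangential parts, as in [11]. Write $\theta=\rho w$ with $\|w\|=1$, and put $\underline M=\min_{k\in R}M_k$. Let $\Phi=F-F_T$, where $F_T$ is now constant. By assumption, $\underline M\to\infty$. So $\rho\to\infty$, and $\Phi$ decreases to zero.

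**Step 1: Approximate homogeneity.** By Euler's identity,
$$-\theta\cdot\nabla\Phi=H\sum_{k,j}p_{kj}\,\mathbb E[-X_{kj}\ell'(X_{kj})],\qquad X_{kj}=\lambda M_k+(1-\lambda)M_j.$$
Terms with $k,j\in R$ contribute $O(e^{-\underline M/2})$ to this sum and to $\Phi$, whereas $D(\theta)=\Theta(\underline M^{-\alpha})$. For $k\in R$ and $j\in T$, the expectation equals $M_k\psi(M_k,0)$. Lemma 1 therefore gives
$$\Phi=(1+o(1))\rho^{-H\alpha}D(w),\qquad-\theta\cdot\nabla\Phi=(1+\varepsilon)H\alpha\Phi, \tag{7}$$
where $|\varepsilon|=O(1/\underline M)=O(\Phi^{1/\alpha})$.

**Step 2: Convergence of the objective.** By (7), $\rho$ is eventually increasing, so we may use $s=\log\rho$ as time. Let $\nabla_\perp$ denote the part of the gradient orthogonal to $w$. Then
$$\xi:=\frac{dw}{ds}=\frac{\nabla_\perp\Phi}{w\cdot\nabla\Phi},\qquad\frac{d\log\Phi}{ds}=-(1+\varepsilon)H\alpha(1+\|\xi\|^2).$$
It follows that
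$$\frac{d}{ds}\log(\rho^{H\alpha}\Phi)=-H\alpha\|\xi\|^2+\frac{\varepsilon}{1+\varepsilon}\,\frac{d\log\Phi}{ds}.$$
The last term is absolutely integrable, because $\Phi$ is monotone and $\int_0^1\Phi^{1/\alpha-1}d\Phi<\infty$. Margins are bounded on the sphere, so $D(w)$ is bounded away from zero. By (7), $\log(\rho^{H\alpha}\Phi)$ is bounded below. Hence $\int\|\xi\|^2ds<\infty$, and $D(w)$ has a finite limit.

**Step 3: Stationarity.** The direction $w$ now stays in a compact set on which all margins in $R$ are positive. So $M_k(\theta)=\Theta(\rho^H)$ for $k\in R$, and Lemma 1 gives $\rho^{H\alpha+1}\nabla\Phi(\theta)=\nabla D(w)+o(1)$. Therefore
$$\xi=-\frac{\nabla_\perp D(w)}{H\alpha D(w)}+o(1).$$
In particular $\xi$ is bounded, so $\nabla_\perp D(w(s))$ is uniformly continuous in $s$. If it did not tend to zero, $\|\xi\|$ would be bounded away from zero on infinitely many disjoint intervals of a fixed length. This contradicts Step 2. ∎

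## D Proofs of Section 4.1

### D.1 Proof of Lemma 2

By homogeneity, the unregularized limit has the direction of the solution to a strongly convex problem. We can then apply the usual leave-one-out stability argument [18].

For finite $\alpha$, let $\varphi(x)=x^{-\alpha}/\alpha$ on $(0,\infty)$. For $\alpha=\infty$, let $\varphi=0$ on $[1,\infty)$. Set $\varphi=+\infty$ elsewhere. For any sample with positive $w^*$-margins, the minimizer $\hat\theta$ of
$$J(\theta)=\tfrac12\|\theta\|^2+\sum_k\varphi(\theta\cdot z_k)$$
is a positive multiple of $\hat w_\alpha$. With $M_k=\hat\theta\cdot z_k$, the optimality condition is
$$\hat\theta=\sum_ka_kz_k. \tag{8}$$
For finite $\alpha$ we have $a_k=M_k^{-\alpha-1}$. For $\alpha=\infty$ we have $a_k\ge0$, $M_k\ge1$ and $a_k(M_k-1)=0$. In both cases,
$$a_k<1\ \Rightarrow\ M_k\ge1,\qquad a_k>1\ \Rightarrow\ M_k\le1. \tag{9}$$

Delete term $k$ from $J$. The remaining function is $1$-strongly convex and has the subgradient $a_kz_k$ at $\hat\theta$. Its minimizer $\hat\theta^{(k)}$ is therefore within distance $a_k$ of $\hat\theta$, so $\hat\theta^{(k)}\cdot z_k\ge M_k-a_k$. By (9), this is positive when $a_k<1$. Hence $a_k\ge1$ for all $k\in E$, and
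$$\sum_{k\in E}\mu_k\le\sum_ka_k\mu_k=w^*\cdot\hat\theta\le\|\hat\theta\|.$$

For finite $\alpha$, (8) gives $\|\hat\theta\|^2=\sum_kM_k^{-\alpha}$. So
$$\|\hat\theta\|^{2+\alpha}=\sum_k(\hat w_\alpha\cdot z_k)^{-\alpha}\le\sum_k\mu_k^{-\alpha}.$$
For $\alpha=\infty$, the vector $w^*/\min_k\mu_k$ is feasible, so $\|\hat\theta\|\le1/\min_k\mu_k$. ∎

### D.2 Proof of Theorem 3

Condition (2) forces $A\ge1$, so we may assume $r=r(\alpha,\kappa)>0$. In both settings, the $m$ training features and one test feature form an exchangeable sequence of length $N=m+1$. Hence $\mathbb E\,\mathrm{err}(\hat w_\alpha)=\mathbb E|E|/N$.

Put $Q=N^{-1}\sum_k\mu_k^{-\kappa}$. Hölder's inequality gives
$$|E|^{1+\kappa}\le\Big(\sum_{k\in E}\mu_k\Big)^\kappa NQ.$$
For finite $\alpha$, comparison of power sums gives $(\sum_k\mu_k^{-\alpha})^\kappa\le N^{\max(\alpha,\kappa)}Q^\alpha$. For $\alpha=\infty$ we use $\max_k\mu_k^{-\kappa}\le NQ$. Combining these with Lemma 2,
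$$\frac{|E|}N\le N^{-r}Q^\nu,\qquad\nu=\frac{1+\alpha/(2+\alpha)}{1+\kappa}.$$
Since $r>0$, we have $\kappa>\alpha/(2+\alpha)$, and so $\nu<1$. Jensen's inequality gives $\mathbb EQ^\nu\le A^\nu\le A$. ∎

## E Proof of Theorem 4

Steps 1 and 2 build a distribution on which the limit memorizes a group of triplets and misranks new members of that group. Steps 3 and 4 choose its parameters. Step 5 is the standard unseen-point argument [19]. Throughout, the conflict is one null triplet, and $b_0,b_1,\dots$ are orthonormal.

**Step 1: The distribution.** Given $s,q>0$ with $s+q\le1$, put $\delta=s^{1/\kappa}$ and $\tau=q^{1/\kappa}$. Let $I$ be uniform on $\{3,\dots,N+2\}$, and let
$$Z=\begin{cases}\delta b_2&\text{with probability }s\quad(\text{anchor}),\\[2pt] \tfrac12\big(\tau(b_1-b_2)+b_I\big)&\text{with probability }q\quad(\text{niche}),\\[2pt] b_0&\text{otherwise.}\end{cases}$$
Then $\|Z\|\le1$. The vector $w^*=(b_0+2b_1+b_2)/\sqrt6$ has margins at least $\delta/5$, $\tau/5$ and $1/5$ on the three types. So the moment in (2) is at most $3\cdot5^\kappa$.

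**Step 2: A condition for failure.** Suppose the sample has $m_1\ge1$ anchors and $m_2$ niche triplets. Put $\Lambda=(m_1\delta^{-\alpha})^{1/(2+\alpha)}$, which equals $1/\delta$ for $\alpha=\infty$. Let $\hat\theta$ be as in (8), with coordinates $\hat\theta_j=\hat\theta\cdot b_j$. We claim that
$$4\tau m_2\le\Lambda\quad\Longrightarrow\quad\hat\theta_1<\hat\theta_2. \tag{10}$$

Assume that $4\tau m_2\le\Lambda$ but $\hat\theta_1\ge\hat\theta_2$. A niche triplet $k$ with index $I$ has $\hat\theta_I\ge a_k/2$, and hence $M_k\ge a_k/4$. By (9), $a_k\le4$. Anchors have positive margin, so
$$0<\hat\theta_2\le\hat\theta_1=\frac\tau2\sum_{k\text{ niche}}a_k\le2\tau m_2\le\Lambda/2.$$
For $\alpha=\infty$, this contradicts the anchor constraint $\hat\theta_2\ge\Lambda$. For finite $\alpha$, (8) gives $\hat\theta_1+\hat\theta_2=m_1\delta(\delta\hat\theta_2)^{-\alpha-1}$. Then
$$\Lambda^{2+\alpha}=(\hat\theta_1+\hat\theta_2)\,\hat\theta_2^{1+\alpha}\le2(\Lambda/2)^{2+\alpha},$$
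which is false. This proves (10).

An index $I$ absent from the sample has $\hat\theta_I=0$. So when $4\tau m_2\le\Lambda$, every niche triplet with such an index has strictly negative margin, and
$$\mathrm{err}(\hat w_\alpha)\ge q(1-m/N). \tag{11}$$

**Step 3: Part (a).** Let $m\ge16$ and $N=2m$. Take $s=1/2$ if $\alpha\le\kappa$, and $s=8/m$ otherwise. Let $\Lambda_0$ be the value of $\Lambda$ at $m_1=ms/2$, and set
$$q=\min\Big\{\frac12,\Big(\frac{\Lambda_0}{16m}\Big)^{\kappa/(1+\kappa)}\Big\}.$$
In both cases $\Lambda_0=\Theta(m^{\max(\alpha,\kappa)/(\kappa(2+\alpha))})$, so $q=\Theta(m^{-r(\alpha,\kappa)})$.

Chebyshev's inequality gives $\Pr(m_1<ms/2)\le4/(ms)\le1/2$. Markov's inequality gives $\Pr(m_2>4mq)\le1/4$. Outside these two events,
$$4\tau m_2\le16mq^{1+1/\kappa}\le\Lambda_0\le\Lambda.$$
By (11), $\mathbb E\,\mathrm{err}(\hat w_\alpha)\ge q/8$. Theorem 3 supplies the matching upper bound.

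**Step 4: Part (c).** Take $\alpha=\infty$, $s=(\log m)/m$, $q=1-s$ and $N=m^2$. Then $m_1\ge1$ with probability at least $1-1/m$. Since $\kappa<1$, for large $m$ we have
$$4\tau m_2\le4m\le(m/\log m)^{1/\kappa}=\Lambda.$$
So (11) gives $\mathbb E\,\mathrm{err}(\hat w_\infty)\to1$. The claim for finite $\alpha$ follows from Theorem 3.

**Step 5: Part (b).** Let $q=m^{-\kappa/(2+\kappa)}$ and $N=\lceil2mq\rceil\le3mq$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$. With probability $q$, let $Z=\sigma_Ib_I$ for $I$ uniform on $\{1,\dots,N\}$. Otherwise let $Z=b_0$.

For $w^*=(b_0+N^{-1/2}\sum_j\sigma_jb_j)/\sqrt2$, the moment in (2) is at most
$$2^{\kappa/2}(1+qN^{\kappa/2})\le2^{\kappa/2}+6^{\kappa/2}\le A.$$

Each index is absent from the sample with probability at least $1-mq/N\ge1/2$. Its sign is then independent of the output $h$. At most one of $h(b_I)$ and $h(-b_I)$ is positive, so $h$ errs on that index with probability at least $1/2$. The expected error, averaged over the signs, is therefore at least $q/4$, and some choice of signs attains this value or more. ∎
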